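\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mr}{M_{\mathrm{rand}}}
\newcommand{\Ma}{M_{\mathrm{ad}}}

\title{The sample complexity of dynamical laws with algebraically decaying
interactions---a transition at $\chi=3/2$ and the role of block-sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor trains give compact descriptions of many dynamical laws, but a compact
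description need not be learnable from few data. In this work, we determine the
worst-case sample complexity of a class introduced by Fuksa, G\"otte, Roth and
Eisert, in which the interaction of range $L$ has bounded tensor train rank and
$L_2$ norm at most $L^{-\chi}$. Fix a finite orthonormal dictionary, an exponent
$\chi>1$, and rank and degree bounds that are both at least two. For small $\eps$
and long chains, learning a component of the law to accuracy $\eps$ under Gaussian
noise of level $\sigma\ge0$ takes $\Theta((1+\sigma^2/\eps^2)D)$ samples. Here $D$
equals $\eps^{-1/(\chi-1)}$ for $\chi<3/2$, $\eps^{-2}\log^2(1/\eps)$ for
$\chi=3/2$, and $\eps^{-4/(2\chi-1)}$ for $\chi>3/2$. Uniformly random states attain
this rate, with an estimator that is not computationally efficient, and adaptively
chosen states cannot beat it. We further show that the degree bound underlying
block-sparsity cannot be dropped. Without it, the number of random samples needed
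for all system sizes is $\exp(\Theta(\eps^{-1/(\chi-1)}))$, even in the absence of
noise, although ranks polynomial in $1/\eps$ still suffice for approximation.
\end{abstract}

\section{Introduction}

How many observations does it take to find the equations of motion of a large
system? The answer depends on what is known about the system beforehand. The SINDy
method \cite{BPK16} assumes sparsity in a function dictionary. Later approaches
\cite{GKES19,GGR20} use \emph{tensor trains} (TT) \cite{Ose11}, whose ranks are
small when the interactions are local.

Fuksa, G\"otte, Roth and Eisert \cite{FGRE22} extended this picture to chains whose
interactions decay as $L^{-\chi}$ with their range $L$. For $\chi>1$ they showed that
each component of such a law is $\eps$-close to a TT of range and rank
$\mathcal O(\eps^{-1/(\chi-1)})$, whatever the system size. They also proposed to
bound the total degree, which makes the TT cores \emph{block-sparse}, and obtained
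accurate recovery in numerical experiments. Their theorems concern representation.
They leave open how many samples these laws require, and whether the degree bound is
needed for learning or merely convenient.

The closest results on sample complexity concern least squares. Eigel, Schneider and
Trunschke \cite{EST22} and Trunschke \cite{Tru21} found that their worst-case
guarantee for this method is essentially no better on low rank tensors than on the
full tensor space. This motivated the block-sparse regression of G\"otte, Schneider
and Trunschke \cite{GST21}, whose guarantee comes from the linear space of all
polynomials of the given degree. Michel and Nouy \cite{MN20} obtained nearly minimax
rates with tensor networks on smoothness classes, and Shao \cite{Sha26} proved a
restricted isometry property for TTs that are also sparse. Lower bounds for arbitrary
methods are known in other settings: smooth pair interaction kernels \cite{WSL23},
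and uniform approximation of rank one functions \cite{NR16} and of low degree Boolean
polynomials \cite{DMVV26}. To our knowledge, none was known for the class of
ref.~\cite{FGRE22}.

We make three contributions.
(1) We show that, for bounded degree, the metric entropy of TTs grows at most linearly
with their length. This removes a logarithm present in the general estimates
\cite{RSS17,MN20}.
(2) For bounded degree, $\chi>1/2$, small $\eps$ and long enough chains, we determine
the sample complexity up to a constant factor. It changes its form at $\chi=3/2$, and
it is bounded in the system size only if $\chi>1$.
(3) For $\chi>1$, we show that a number of random samples polynomial in $1/\eps$
suffices for all system sizes if and only if the degree is
$\mathcal O(\log(1/\eps))$.
In (2) and (3) the rank bound is fixed, and the rank and degree bounds are at least
two.

Section~\ref{sec:setup} defines the learning problem and Section~\ref{sec:primer}
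recalls the tools. Sections~\ref{sec:block}, \ref{sec:samples} and \ref{sec:degree}
present the three results, and Section~\ref{sec:conclusions} discusses their scope.
The proofs are in the appendices.

\section{Setup}\label{sec:setup}

Write $[n]=\{1,\dots,n\}$. A \emph{dynamical law} on $d$ modes is a map
$f=(f_1,\dots,f_d):[0,1)^d\to\R^d$. The norm $\|\cdot\|$ of a function is its $L_2$
norm for the uniform measure.

We fix a \emph{dictionary} of $p\ge2$ bounded orthonormal functions
$\Psi_1,\dots,\Psi_p$ on $[0,1)$ with $\Psi_1=1$, and put
\[
 B^2=\sup_x\sum_{i\ge2}\Psi_i(x)^2\ \ge 1 .
\]
The functions have integer degrees $w(1)=0$, $w(2)=1$ and $w(i)\ge1$ for $i>2$. The
normalized Legendre and trigonometric dictionaries are examples. A product
$\Psi_{i_1}(x_1)\cdots\Psi_{i_d}(x_d)$ has degree $\sum_jw(i_j)$. A function has
\emph{degree at most} $\lambda\in\{1,2,\dots,\infty\}$ if it is a linear combination of
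products of degree at most $\lambda$. It has \emph{TT rank at most} $N$ if, for each
$j$, it is a sum of at most $N$ terms $u(x_1,\dots,x_j)v(x_{j+1},\dots,x_d)$.

For an interval $I\subset[d]$, let $\cT(I,N,\lambda)$ be the set of functions of the
modes in $I$ with TT rank at most $N$, degree at most $\lambda$ and norm at most one.

\begin{definition}[Algebraically decaying interactions, after Definition 5 in
ref.~\cite{FGRE22}]\label{def:class}
Let $I_{k,L}=[k-L,k+L]\cap[d]$. The set $\cF_k$ consists of the functions
\begin{equation}\label{eq:class}
 f_k=\sum_{L=1}^dL^{-\chi}g_{k,L},\qquad g_{k,L}\in\cT(I_{k,L},N,\lambda).
\end{equation}
The class of laws is $\cF=\cF_1\times\dots\times\cF_d$.
\end{definition}

We have scaled the norm bound of ref.~\cite{FGRE22} to one and imposed the dictionary
and the degree bound on each term. For finite $\lambda$, imposing them only on $f_k$
makes little difference. Indeed, one can then project every term onto degree at most
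$\lambda$. Across any cut this projection is a sum of $\lambda+1$ product operators,
so the rank grows by at most that factor.

The data are $M$ pairs $(x^i,y^i)$ with $y^i=f(x^i)+\sigma\xi^i$, where $\sigma\ge0$
and the $\xi^i$ are independent standard Gaussian vectors. The learner knows all
parameters of the problem and may be randomized.

\begin{definition}[Sample complexity]\label{def:M}
Fix $k\in[d]$ and $0<\eps<1$. A learner \emph{succeeds} if, for every $f\in\cF$, its
output satisfies $\|\hat f_k-f_k\|\le\eps$ with probability at least $3/4$. Let $\Mr$
be the least $M$ for which some learner succeeds from independent uniform states $x^i$.
Let $\Ma$ be the least such $M$ when the learner chooses each $x^i$ after seeing the
previous data.
\end{definition}

Random states are the setting of the experiments in ref.~\cite{FGRE22}, and clearly
$\Ma\le\Mr$. We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$,
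whose dependence on the parameters is specified in each statement.

\section{A primer to covering numbers}\label{sec:primer}

Let $K$ be a bounded subset of a Euclidean space. Its \emph{covering number}
$\cov(K,\delta)$ is the least number of closed balls of radius $\delta$ that cover it.
Their centres form a \emph{$\delta$-net}, and can be moved into $K$ at the price of
doubling $\delta$. The logarithm of the covering number is the \emph{metric entropy}.
A ball of radius $R$ in $\R^n$ has covering number at most $(1+2R/\delta)^n$.

The \emph{Gaussian width} is $W(K)=\E\sup_{u\in K}\langle\xi,u\rangle$, with $\xi$
standard Gaussian. The inequalities of Sudakov and Dudley
\cite[Chapters 7 and 8]{Ver18} state that, with absolute constants and for all
$\delta>0$,
\begin{equation}\label{eq:SD}
 c\,\delta\sqrt{\log\cov(K,\delta)}\le W(K)
 \le C\int_0^\infty\sqrt{\log\cov(K,t)}\,\mathrm dt .
\end{equation}
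Widths suit eq.~\eqref{eq:class} because they are additive:
$W(K+K')=W(K)+W(K')$.

Finally, for a matrix $X$ let $|X|=(XX^T)^{1/2}$. The Araki--Yamagami inequality
\cite{AY81} states that matrices of the same shape satisfy
\begin{equation}\label{eq:AY}
 \big\||X|-|Y|\big\|_F\le\sqrt2\,\|X-Y\|_F .
\end{equation}

\section{Metric entropy of block-sparse tensor trains}\label{sec:block}

The usual way to cover TTs of length $n$ is to round each core separately
\cite{RSS17,MN20}. The precision must then improve with $n$, which gives an entropy
bound of order $n\log n$. A degree bound avoids this.

\begin{theorem}[Entropy at bounded degree]\label{thm:entropy}
There is an absolute constant $C$ such that, for every interval $I$ of $n$ modes, all
$N,\lambda\ge1$ and $0<\delta\le1$,
\[
 \log\cov\big(\cT(I,N,\lambda),\delta\big)
 \le Cnp^2N^2\log\frac{2\min\{\lambda,n\}}{\delta}.
\]
Consequently,
$W(\cT(I,N,\lambda))\le CpN\sqrt{n\log(2\min\{\lambda,n\})}$.
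\end{theorem}

Appendix~\ref{app:entropy} contains the proof. The idea is that a typical mode is
involved in only a fraction $\lambda/n$ of the squared norm. The reduced Gram matrix on
the virtual index therefore changes little from one bond to the next, and we encode
these changes in place of the cores.

\section{Optimal sample complexity of dynamical laws}\label{sec:samples}

For $\chi>1/2$ the problem has two length scales,
\[
 \ell_0=\eps^{-2/(2\chi-1)},\qquad
 \ell_1=\begin{cases}
 \min\{d,\eps^{-1/(\chi-1)}\}&\chi>1,\\
 d&\chi\le1 .
 \end{cases}
\]
The terms beyond range $\ell_1$ have total norm $\mathcal O(\eps)$. This is the
truncation used in Theorem 6 of ref.~\cite{FGRE22}. If the terms were mutually
orthogonal, one could already truncate at $\ell_0$. Define
\begin{equation}\label{eq:D}
 D=\begin{cases}
 \eps^{-2}\,\ell_1^{3-2\chi}&1/2<\chi<3/2,\\
 \eps^{-2}\log^2(\ell_1/\ell_0)&\chi=3/2,\\
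 \eps^{-2}\,\ell_0^{3-2\chi}=\ell_0^2&\chi>3/2 .
 \end{cases}
\end{equation}

\begin{theorem}[Optimal sample complexity]\label{thm:main}
Let $\chi>1/2$, $N\ge2$ and $3\le\lambda<\infty$. There is a constant $C_0=C_0(\chi)$
such that, whenever $\ell_0\ge C_0N^2$ and $\ell_1\ge C_0\ell_0$,
\[
 \Ma\asymp\Mr\asymp\Big(1+\frac{\sigma^2}{\eps^2}\Big)N^2D
\]
for all $k\in[d]$ and $\sigma\ge0$. The constants depend only on $\chi$, $\lambda$ and
the dictionary. The statement also holds for $\lambda=2$ if they may depend on $N$.
\end{theorem}

For fixed $N$, the two conditions hold once $\eps$ is small and $d\ge C_0\ell_0$. The
upper bound is proved in Appendix~\ref{app:upper} and the lower bound in
Appendix~\ref{app:lower}. The upper bound holds with failure probability $\zeta$ when
$N^2D$ is replaced by $N^2D+\log(1/\zeta)$. Thus $N^2D+\log d$ accounts for all $d$
components at once.

For $1/2<\chi\le1$ the sample complexity grows as $d^{3-2\chi}$. The assumption
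$\chi>1$ of ref.~\cite{FGRE22} is therefore necessary for learning at a cost
independent of the system size. Under this assumption $\ell_1/\ell_0\to\infty$ on long
chains as $\eps\to0$, and substituting into eq.~\eqref{eq:D} gives the following.

\begin{corollary}[Long chains]\label{cor:long}
Fix the dictionary, $\chi>1$, $N\ge2$ and $2\le\lambda<\infty$. For sufficiently small
$\eps$, uniformly in $d\ge\eps^{-1/(\chi-1)}$, $k\in[d]$ and $\sigma\ge0$,
\[
 \Ma\asymp\Mr\asymp\Big(1+\frac{\sigma^2}{\eps^2}\Big)\times
 \begin{cases}
 \eps^{-1/(\chi-1)}&1<\chi<3/2,\\
 \eps^{-2}\log^2(1/\eps)&\chi=3/2,\\
 \eps^{-4/(2\chi-1)}&\chi>3/2 .
 \end{cases}
\]
\end{corollary}

The threshold comes from Theorem~\ref{thm:entropy}. The terms of range $L$ have width
$\mathcal O(L^{1/2-\chi})$, which is summable exactly when $\chi>3/2$. Two examples
illustrate the hard laws on either side. In both, $z_j=\Psi_2(x_{k+j})$.

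\paragraph*{Example 1: Slow decay.}
All terms with $n\le L<2n$ may equal the same linear form in $z_1,\dots,z_n$. This
gives $n$ unknown coefficients with total norm of order $n^{1-\chi}$. For $\chi>1$ they
are visible at accuracy $\eps$ up to $n\asymp\ell_1$.

\paragraph*{Example 2: Fast decay.}
Alternatively, $n$ terms of range comparable to $n$ may each carry one row of an
$n\times n$ bilinear form. This gives $n^2$ coefficients with total norm of order
$n^{1/2-\chi}$, visible up to $n\asymp\ell_0$.

\medskip
On long chains the two counts $\ell_1$ and $\ell_0^2$ coincide at $\chi=3/2$. The
intermediate scales then contribute as well and produce the squared logarithm. An
extra logarithm at a critical exponent is familiar from the entropy of convex hulls
\cite{Gao01}.

\paragraph*{Using only the rank bound.}
Theorem 6 and Corollary 7 of ref.~\cite{FGRE22} replace the law by a TT whose range and
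rank are of order $n=\eps^{-1/(\chi-1)}$. A learner that retains only this information
cannot be optimal.

\begin{corollary}[Cost of forgetting the decay]\label{cor:rank}
Let $I$ have $2n$ modes and let $\eps\le1/40$. If $\cF_k$ is replaced by $\cT(I,n,2)$
in Definition~\ref{def:M}, then $\Ma\ge c(1+\sigma^2/\eps^2)n^2$, where $c>0$ depends
only on the dictionary.
\end{corollary}

This is proved at the end of Appendix~\ref{app:lower}. The factor
$\eps^{-2/(\chi-1)}$ exceeds the one in Corollary~\ref{cor:long} by a power of
$1/\eps$ for every $\chi>1$, and it is its square for $\chi<3/2$.

\section{The degree bound is necessary}\label{sec:degree}

The rank bound of ref.~\cite{FGRE22} does not involve the degree. The sample
complexity, in contrast, depends on it exponentially.

\begin{theorem}[Dependence on the degree]\label{thm:degree}
Let $\chi>1$.
\begin{enumerate}
\item Let $N\ge1$, and let $m$ be a positive integer with
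$m\le\min\{\lambda,\ d/2,\ (3\cdot2^\chi\eps)^{-1/(\chi-1)}\}$. Then
\[
 \Ma\ge\frac{\sigma}{3\eps}\,(1+B^{-2})^{m/2}.
\]
\item Fix $N\ge2$ and $\sigma\ge0$, and let $\overline M$ be the supremum of $\Mr$ over
$d$ and $k$. For sufficiently small $\eps$ and all $2\le\lambda\le\infty$,
\[
 \log\overline M\asymp\log(1/\eps)+\min\{\lambda,\eps^{-1/(\chi-1)}\}.
\]
The constants and the threshold for $\eps$ depend only on $\chi$, $N$, $\sigma$ and the
dictionary.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:degree} for the proof. By claim 2, $\overline M$ is polynomial
in $1/\eps$ if and only if $\lambda=\mathcal O(\log(1/\eps))$. By claim 1, choosing
the states adaptively does not remove the exponential cost at any fixed positive noise
level, even for terms of rank one.

\section{Conclusions}\label{sec:conclusions}

We have determined how far any method can reduce the data needed for the algebraically
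decaying laws of ref.~\cite{FGRE22}, in the regimes of Theorems~\ref{thm:main} and
\ref{thm:degree}. Low rank and decay make these laws easy to store, but learning them
from polynomially many random samples also requires a degree bound.

The results are worst-case statements about the whole class, and additional structure
such as translation invariance may reduce the cost. The exponential lower bounds use
the $L_2$ normalization of ref.~\cite{FGRE22}, since the hard terms have large peaks.
They do not apply to terms that are bounded pointwise by a constant. Finally, our
estimator searches a net of exponential size. We do not know whether a polynomial time
method, such as a variant of alternating least squares, attains the optimal rates.

\begin{thebibliography}{DMVV26}
\small
\bibitem[ACD13]{ACD13} E.~Arias-Castro, E.~J. Cand\`es and M.~A. Davenport. On the
fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory} 59, 2013.
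\bibitem[AY81]{AY81} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt
norm. \emph{Commun. Math. Phys.} 81, 1981.
\bibitem[BPK16]{BPK16} S.~L. Brunton, J.~L. Proctor and J.~N. Kutz. Discovering
governing equations from data by sparse identification of nonlinear dynamical systems.
\emph{Proc. Natl. Acad. Sci.} 113, 2016.
\bibitem[DMVV26]{DMVV26} J.~van Doornmalen, M.~Molina, V.~Verdugo and J.~Verschae.
Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials.
arXiv:2606.17319.
\bibitem[EST22]{EST22} M.~Eigel, R.~Schneider and P.~Trunschke. Convergence bounds for
empirical nonlinear least-squares. \emph{ESAIM: M2AN} 56, 2022.
\bibitem[FGRE22]{FGRE22} J.~Fuksa, M.~G\"otte, I.~Roth and J.~Eisert. A quantum
inspired approach to learning dynamical laws from data---block-sparsity and
gauge-mediated weight sharing. arXiv:2208.01591.
\bibitem[Gao01]{Gao01} F.~Gao. Metric entropy of convex hulls. \emph{Israel J. Math.}
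123, 2001.
\bibitem[GGR+20]{GGR20} A.~Goe{\ss}mann, M.~G\"otte, I.~Roth, R.~Sweke, G.~Kutyniok and
J.~Eisert. Tensor network approaches for learning non-linear dynamical laws.
arXiv:2002.12388.
\bibitem[GKES19]{GKES19} P.~Gel{\ss}, S.~Klus, J.~Eisert and C.~Sch\"utte.
Multidimensional approximation of nonlinear dynamical systems. arXiv:1809.02448.
\bibitem[GST21]{GST21} M.~G\"otte, R.~Schneider and P.~Trunschke. A block-sparse tensor
train format for sample-efficient high-dimensional polynomial regression.
arXiv:2104.14255.
\bibitem[Hei92]{Hei92} S.~Heinrich. Lower bounds for the complexity of Monte Carlo
function approximation. \emph{J. Complexity} 8, 1992.
\bibitem[LM20]{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means
tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem[MN20]{MN20} B.~Michel and A.~Nouy. Learning with tree tensor networks:
complexity estimates and model selection. arXiv:2007.01165.
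\bibitem[MOO10]{MOO10} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of
functions with low influences: invariance and optimality. \emph{Ann. Math.} 171, 2010.
\bibitem[NR16]{NR16} E.~Novak and D.~Rudolf. Tractability of the approximation of
high-dimensional rank one tensors. \emph{Constr. Approx.} 43, 2016.
\bibitem[Ose11]{Ose11} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci.
Comput.} 33, 2011.
\bibitem[RSS17]{RSS17} H.~Rauhut, R.~Schneider and \v{Z}.~Stojanac. Low rank tensor
recovery via iterative hard thresholding. \emph{Linear Algebra Appl.} 523, 2017.
\bibitem[Sha26]{Sha26} J.~Shao. Compressed sensing with quantized tensor trains (QTTs).
arXiv:2609.36506.
\bibitem[Tru21]{Tru21} P.~Trunschke. Convergence bounds for nonlinear least squares and
applications to tensor recovery. arXiv:2108.05237.
\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
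Springer, 2009.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem[WSL23]{WSL23} X.~Wang, I.~Seroussi and F.~Lu. Optimal minimax rate of learning
nonlocal interaction kernels. arXiv:2311.16852.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}

Theorem~\ref{thm:entropy} bounds the covering number of $\cT(I,N,\lambda)$. We assign
to each element a code that determines it within $\delta$, and then count the codes.
The construction is a quantized version of the TT-SVD \cite{Ose11}.

Identify the function with its coefficient tensor $\phi\in(\R^p)^{\otimes n}$, which
preserves the norm. Let $Q_j$ project onto the entries whose $j$-th index differs from
$1$, and put $\eta_j=\|Q_j\phi\|$ and $\mu=\min\{\lambda,n\}$. Each non-zero entry has
at most $\mu$ such indices, so
\begin{equation}\label{eq:influence}
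 \sum_j\eta_j^2\le\mu .
\end{equation}
Set $\tau=\delta/(4\sqrt n)$ and $a_j=\lceil\eta_j/\tau\rceil$. The code starts with
$(a_1,\dots,a_n)$ and a number $\rho\in\tau\mathbb Z\cap[0,1]$ within $\tau$ of
$\|\phi\|$.

We construct tensors $\phi_j\in\R^N\otimes(\R^p)^{\otimes(n-j)}$, viewed as matrices
with $N$ rows. Each arises from $\phi$ by a linear map of norm at most one on the first
$j$ modes. We also construct $N\times N$ matrices $R_j$, determined by the code so far,
such that
\begin{equation}\label{eq:invariant}
 \big\|R_j-|\phi_j|\big\|_F\le\sqrt2\,\tau .
\end{equation}

\emph{Base case.} Take $\phi_0=e_1\otimes\phi$ and $R_0=\rho\,e_1e_1^T$.

\emph{Induction step.} Let $A^{(1)},\dots,A^{(p)}$ be the $N\times p^{n-j}$ slices of
$\phi_{j-1}$ obtained by fixing the index of mode $j$. Placed side by side they form
$\phi_{j-1}$. Stacked vertically they form an $Np\times p^{n-j}$ matrix $A_j$. Since
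only the first $j-1$ modes have been acted on, $A_j$ has rank at most $N$ and
$\sum_{i\ge2}\|A^{(i)}\|_F^2\le\eta_j^2$.

Setting the slices with $i\ge2$ to zero turns $|\phi_{j-1}|$ into $|A^{(1)}|$ and
$|A_j|$ into $|A^{(1)}|\oplus0$. Two applications of eq.~\eqref{eq:AY}, together with
eq.~\eqref{eq:invariant}, give
\[
 \big\||A_j|-(R_{j-1}\oplus0)\big\|_F\le2\sqrt2\,\eta_j+\sqrt2\,\tau\le(3a_j+2)\tau .
\]
The code so far determines the centre and radius of this ball. The ball has a
$\tau$-net with at most $(6a_j+5)^{p^2N^2}$ elements. Append to the code an element
$S_j$ of this net with $\|S_j-|A_j|\|_F\le\tau$.

Let the columns of $V_j\in\R^{Np\times N}$ be $N$ leading left singular vectors of
$S_j$, chosen by a fixed rule. Put $\phi_j=V_j^TA_j$ and $R_j=|V_j^TS_j|$. Since
$|\phi_j|=\big|V_j^T|A_j|\big|$, eq.~\eqref{eq:AY} gives eq.~\eqref{eq:invariant}.

Write $P_j=\id-V_jV_j^T$. The matrix $S_j$ is within $\tau$ of a matrix of rank at most
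$N$, so $\|P_jS_j\|_F\le\tau$ by the Eckart--Young theorem. Therefore
\begin{equation}\label{eq:loss}
 \|\phi_{j-1}\|^2-\|\phi_j\|^2=\|P_jA_j\|_F^2=\big\|P_j|A_j|\big\|_F^2\le4\tau^2 .
\end{equation}

\emph{Conclusion.} Composing the $V_j$ yields an isometry
$U:\R^N\to\R^N\otimes(\R^p)^{\otimes n}$ that is determined by the code and satisfies
$\phi_n=U^T\phi_0$. By eq.~\eqref{eq:loss},
\[
 \|\phi_0-U\phi_n\|^2=\|\phi_0\|^2-\|\phi_n\|^2\le4n\tau^2=\delta^2/4 .
\]
End the code with a point within $\delta/2$ of $\phi_n$, taken from a fixed net of the
unit ball of $\R^N$. The code now determines $\phi_0$, and hence $\phi$, within
$\delta$.

By eq.~\eqref{eq:influence} and Cauchy--Schwarz, $\sum_ja_j\le n\alpha$ with
$\alpha=1+4\sqrt\mu/\delta$. There are at most
$\binom{\lfloor n\alpha\rfloor+n}{n}\le(e(\alpha+1))^n$ such sequences. For each of
them, $\prod_j(6a_j+5)\le(6\alpha+5)^n$ by the AM--GM inequality. The number of codes
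is thus at most
\[
 (e(\alpha+1))^n\,(1+1/\tau)\,(6\alpha+5)^{np^2N^2}\,(1+4/\delta)^N .
\]
Its logarithm is at most $Cnp^2N^2\log(2\mu/\delta)$. The width bound follows from
eq.~\eqref{eq:SD}, where the integrand vanishes for $t\ge1$. $\square$

\section{Proof of Theorem \ref{thm:main}: upper bound}\label{app:upper}

The upper bound requires a learner for random states. We build a net of $\cF_k$ and
select an element of it from the data. We keep track of the degree, which is needed
again in Appendix~\ref{app:degree}. The first lemma is a standard hypercontractive
estimate, proved by induction as in ref.~\cite{MOO10}.

\begin{lemma}[Fourth moments]\label{lem:hyper}
If $u$ is a linear combination of dictionary products with at most $\mu$ non-constant
factors each, then $\E u^4\le(16B^2)^\mu\|u\|^4$.
\end{lemma}

\begin{proof}
Put $K=16B^2$ and induct on the number $n$ of modes. The cases $n=0$ and $\mu=0$ are
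trivial. Write $u=u_1+v$ with $v=\sum_{i\ge2}\Psi_i(x_n)u_i$, where no $u_i$ depends on
$x_n$. For $i\ge2$ the products in $u_i$ have at most $\mu-1$ non-constant factors. Let
$S=\sum_{i\ge2}u_i^2$, $a=\|u_1\|^2$ and $b=\E S$.

Averaging over $x_n$ sends $v$ to $0$, $v^2$ to $S$, and $v^4$ to at most $B^2S^2$. By
induction and the triangle inequality, $\|u_1^2\|\le K^{\mu/2}a$ and
$\|S\|\le K^{(\mu-1)/2}b$. Using $4u_1v^3\le2u_1^2v^2+2v^4$, we get
\[
 \E u^4\le\E u_1^4+8\E u_1^2S+3B^2\E S^2
 \le K^\mu\Big(a^2+\frac{8ab}{\sqrt K}+\frac{3B^2b^2}{K}\Big)\le K^\mu(a+b)^2 .
 \qedhere
\]
\end{proof}

The selection rule is a simple form of the median-of-means tournament of Lugosi and
Mendelson \cite{LM20}.

\begin{lemma}[Selection from a net]\label{lem:select}
Let $\cU$ be a finite set of functions with $\E(u-v)^4\le\kappa\|u-v\|^4$ for all
$u,v\in\cU$, where $\kappa\ge1$. Suppose that $\|f_k-u_0\|\le\eps/200$ for some
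$u_0\in\cU$. For $0<\zeta\le1/4$, one can find $\hat u\in\cU$ with
$\|\hat u-f_k\|\le\eps$, with probability at least $1-\zeta$, from
$C(\kappa+\sigma^2/\eps^2)\log(|\cU|/\zeta)$ random samples. The constant $C$ is
absolute.
\end{lemma}

\begin{proof}
Split the data into $J=\lceil8\log(|\cU|/\zeta)\rceil$ batches of size
$m=\lceil50\kappa+3200\sigma^2/\eps^2\rceil$. Say that $u$ \emph{beats} $v$ if its
empirical squared loss is strictly smaller on more than half of the batches. Output any
$\hat u$ that beats every $v\in\cU$ with $\|\hat u-v\|>\eps/2$, if there is one.

Fix $v$ such that $\phi=u_0-v$ has norm $\rho>\eps/2$, and put $h=f_k-u_0$. Then
\[
 (y_k-v)^2-(y_k-u_0)^2=\phi^2+2\sigma\xi_k\phi+2h\phi .
\]
Denote batch averages by a bar. The inequalities of Chebyshev and Markov give
\[
 \Pr\Big[\overline{\phi^2}<\frac{\rho^2}2\Big]\le\frac{4\kappa}m,\qquad
 \Pr\Big[2\sigma\big|\overline{\xi_k\phi}\big|\ge\frac{\rho^2}4\Big]
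 \le\frac{64\sigma^2}{m\rho^2},\qquad
 \Pr\Big[2\,\overline{|h\phi|}\ge\frac{\rho^2}4\Big]\le\frac{8\|h\|}\rho .
\]
Each bound is at most $0.08$. So $u_0$ has the smaller loss on a given batch with
probability at least $3/4$. By Hoeffding's inequality it fails to beat $v$ with
probability at most $e^{-J/8}\le\zeta/|\cU|$.

Hence $u_0$ is a valid output with probability at least $1-\zeta$. Two functions cannot
beat each other, so every valid output is then within $\eps/2$ of $u_0$.
\end{proof}

Now let $\chi>1/2$ and $0<\eps<1$, with $d$, $N$ and $\lambda\le\infty$ arbitrary. In
the rest of this appendix, constants depend only on $\chi$ and $p$.

\emph{Truncation.} For $\chi\le1$ put $T=d$. For $\chi>1$ put
\[
 T=\min\Big\{d,\Big\lceil\Big(\frac{400}{(\chi-1)\eps}\Big)^{1/(\chi-1)}\Big\rceil\Big\}.
\]
Then $T\le C\ell_1$, and the terms with $T<L\le d$ have total norm at most $\eps/400$.
Let $\mu=\min\{\lambda,2T+1\}$ and
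\[
 \Gamma=\ell_0^{3/2-\chi}+\sum_{\ell_0<L\le T}L^{1/2-\chi}.
\]
Since $\ell_0^{1/2-\chi}=\eps$, we have $\ell_0\le\Gamma/\eps$.

\emph{Short ranges.} For each $L\le\min\{\ell_0,T\}$, choose a net inside
$\cT(I_{k,L},N,\lambda)$ of radius $(L/\ell_0)^\chi$. Round $g_{k,L}$ to a point
$g'_{k,L}$ of this net. Apply Theorem~\ref{thm:entropy} with $|I_{k,L}|\le3L$, and use
$1+\log t\le t$. The logarithm of the number of possible outcomes is at most
\[
 CN^2\log(2\mu)\sum_{L\le\ell_0}L\Big(1+\log\frac{\ell_0}L\Big)
 \le CN^2\log(2\mu)\,\ell_0^2 .
\]
The weighted rounding error $L^{-\chi}(g_{k,L}-g'_{k,L})$ lies in
$\ell_0^{-\chi}\,\cT(I_{k,L},2N,\lambda)$.

\emph{The remainder.} The sum of these errors and of the terms with $\ell_0<L\le T$
lies in
\[
 \mathcal R=\sum_{L\le T}\max\{L,\ell_0\}^{-\chi}\,\cT(I_{k,L},2N,\lambda).
\]
Theorem~\ref{thm:entropy} and additivity give
$W(\mathcal R)\le CN\sqrt{\log(2\mu)}\,\Gamma$. By eq.~\eqref{eq:SD},
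\[
 \log\cov(\mathcal R,\eps/400)\le CN^2\log(2\mu)\,\Gamma^2/\eps^2 .
\]

\emph{Conclusion.} Adding the rounded short range terms to a net of $\mathcal R$ gives
an $\eps/200$-net $\cU$ of $\cF_k$ with
$\log|\cU|\le CN^2\log(2\mu)\Gamma^2/\eps^2$. By orthogonal projection we may take the
net of $\mathcal R$, and hence $\cU$, to consist of functions of degree at most
$\lambda$ on $I_{k,T}$. Lemmas~\ref{lem:hyper} and \ref{lem:select} show that
\begin{equation}\label{eq:upper}
 C\Big((16B^2)^\mu+\frac{\sigma^2}{\eps^2}\Big)
 \Big(N^2\log(2\mu)\frac{\Gamma^2}{\eps^2}+\log\frac1\zeta\Big)
\end{equation}
random samples suffice for failure probability $\zeta$.

If $\ell_1\ge2\ell_0$, then $\Gamma$ is at most $C\ell_1^{3/2-\chi}$,
$C\log(\ell_1/\ell_0)$ and $C\ell_0^{3/2-\chi}$ in the three cases of
eq.~\eqref{eq:D}. Thus $\Gamma^2/\eps^2\le CD$, and $\mu\le\lambda$ gives the claim.
$\square$

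\section{Proof of Theorem \ref{thm:main}: lower bound}\label{app:lower}

The lower bound must hold for every adaptive learner. We show that a high-dimensional
cube of functions is hard to learn, and then place such a cube inside $\cF_k$. In this
appendix and the next, all components other than $f_k$ are zero.

The following lemma combines the Gaussian prior method \cite{Hei92} with Assouad's
method \cite{Tsy09}, which was applied to adaptive measurements in ref.~\cite{ACD13}.

\begin{lemma}[Cubes]\label{lem:cube}
Let $\phi_1,\dots,\phi_\Delta$ be orthonormal functions bounded by $B^3$. Suppose that
a class contains $\sum_i\theta_i\phi_i$ for all $\theta\in[-b,b]^\Delta$, where
$\Delta b^2\ge1600\eps^2$. Then every adaptive learner that succeeds on this class uses
\[
 M\ge\max\Big\{\frac\Delta2,\ \frac{\Delta\sigma^2}{25600B^6\eps^2}\Big\}
\]
samples.
\end{lemma}

\begin{proof}
Decrease $b$ so that $\Delta b^2=1600\eps^2$. With
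$\hat\theta_i=\langle\hat f_k,\phi_i\rangle$ we have
$\|\hat\theta-\theta\|\le\|\hat f_k-f_k\|$.

Suppose that $M\le\Delta/2$ and put $m=\Delta-M$. First run the learner with
$\theta\sim\mathsf N(0,b^2\id)$, and condition on the noise and on its internal
randomness. It then observes $M$ linear functionals of $\theta$, each determined by the
earlier values. By successive conditioning, the component of $\theta$ orthogonal to
these functionals is still Gaussian with covariance $b^2\id$, in dimension at least
$m$. A ball of radius $\eps$ in $\R^m$ has volume at most $(2\pi e\eps^2/m)^{m/2}$.
Bounding the Gaussian density by its maximum gives
\[
 \Pr\big[\|\hat\theta-\theta\|\le\eps\big]
 \le\Big(\frac{e\eps^2}{mb^2}\Big)^{m/2}\le\Big(\frac e{800}\Big)^{\Delta/4}.
\]
The uniform density on $[-b,b]^\Delta$ is at most $(\pi e/2)^{\Delta/2}$ times the
Gaussian density. For uniform $\theta$ the probability is therefore at most
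$(\pi^2e^3/3200)^{\Delta/4}\le2^{-\Delta}<3/4$, a contradiction.

For the second bound let $\sigma>0$, and take $\theta$ uniform on $\{-b,b\}^\Delta$.
Flipping one sign changes the function by at most $2bB^3$ at every state. By the chain
rule, the two distributions of the data have Kullback--Leibler divergence at most
$2Mb^2B^6/\sigma^2$. By Pinsker's inequality their total variation distance is at most
$bB^3\sqrt M/\sigma$.

If this is at most $1/4$, each sign is estimated wrongly with probability at least
$3/8$. However, $\|\hat\theta-\theta\|\le\eps$ allows at most
$\eps^2/b^2=\Delta/1600$ wrong signs. A successful learner thus has at most
$\Delta/1600+\Delta/4<3\Delta/8$ wrong signs in expectation. Hence
$M>\sigma^2/(16b^2B^6)$, which is the second bound.
\end{proof}

By reflection we may assume $k\le\lceil d/2\rceil$, so that $z_j=\Psi_2(x_{k+j})$ is
defined for $1\le j\le d/2$. Products of distinct $z_j$ are orthonormal. We use the
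following consequence of Definition~\ref{def:class}.
\begin{itemize}
\item[($*$)] Let $u$ be a function of $z_1,\dots,z_m$ with TT rank at most $N$ and
degree at most $\lambda$. Let $\mathcal L\subset\{m,\dots,d\}$. If
$\|u\|\le\sum_{L\in\mathcal L}L^{-\chi}$, then $u$ has the form \eqref{eq:class} with
non-zero terms only for $L\in\mathcal L$. Sums of such functions with disjoint sets
$\mathcal L$ belong to $\cF_k$.
\end{itemize}
Indeed, take all $g_{k,L}$ with $L\in\mathcal L$ equal to the same multiple of $u$.

\emph{One scale.} Put $q=\lfloor N/2\rfloor$, and let $n$ be a power of two with
$N^2\le n\le d/6$. For sets $I\subset\{1,\dots,n\}$ and $J\subset\{2n+1,\dots,3n\}$ of
size $q$, consider
\begin{equation}\label{eq:atom}
 u_{I,J}=\sum_{a\in I}\ \sum_{j=n+1}^{2n}\ \sum_{a'\in J}\theta_{aja'}\,z_az_jz_{a'} .
\end{equation}
This function has degree at most three and TT rank at most $2q\le N$. To check the rank
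at a cut inside the middle interval, group the terms with $j$ to the right of the cut
by $a$, and the other terms by $a'$. At every other cut, grouping by $a$ alone or by
$a'$ alone gives rank at most $q+1$.

Choose $\lfloor n/q\rfloor$ disjoint sets $I$ and as many disjoint sets $J$. This gives
$\lfloor n/q\rfloor^2\ge n^2/(4q^2)\ge n$ pairs, and different pairs involve different
monomials. For an integer $1\le r\le n$, select $r$ pairs. Give each of them its own
$\lfloor n/r\rfloor\ge n/(2r)$ ranges $L$ from $[3n,4n)$. By ($*$), $\cF_k$ contains
the sum of the $r$ functions \eqref{eq:atom} whenever each of them satisfies
\begin{equation}\label{eq:budget}
 \|u_{I,J}\|\le c_0\,n^{1-\chi}/r,\qquad c_0=4^{-\chi}/2 .
\end{equation}

\emph{Several scales.} Different powers of two use disjoint ranges and disjoint middle
intervals, so their contributions can be added and have no monomial in common. Let $\cS$
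be a non-empty set of such scales. Put
\[
 c_1=\frac{c_0^2}{3200},\qquad G=\sum_{n\in\cS}n^{3/2-\chi},\qquad
 \rho_n=\frac{c_1G\,n^{1/2-\chi}}{\eps^2},\qquad b=\frac{c_0\eps^2}{c_1qG},
\]
and suppose that
\begin{equation}\label{eq:admissible}
 1\le\rho_n\le n\quad\text{for all }n\in\cS .
\end{equation}
Use $r_n=\lfloor\rho_n\rfloor\ge\rho_n/2$ pairs at scale $n$. If all coefficients lie
in $[-b,b]$, then $\|u_{I,J}\|\le qb\sqrt n=c_0n^{1-\chi}/\rho_n$, so
eq.~\eqref{eq:budget} holds. Hence $\cF_k$ contains a cube with
\[
 \Delta=q^2\sum_{n\in\cS}nr_n\ge\frac{c_1q^2G^2}{2\eps^2},\qquad
 \Delta b^2\ge\frac{c_0^2\eps^2}{2c_1}=1600\eps^2 .
\]
By Lemma~\ref{lem:cube} and $q\ge N/3$, it remains to find a set $\cS$ that satisfies
eq.~\eqref{eq:admissible} and $G^2/\eps^2\ge cD$.

\emph{Choice of scales.} Put $c_2=1/6$ for $\chi\le1$ and
$c_2=\min\{1/6,c_1^{1/(2\chi-2)}\}$ for $\chi>1$. We only use powers of two in
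$[\ell_0,c_2\ell_1]$. For large $C_0$ these exist and lie in $[N^2,d/6]$.

The lower inequality in eq.~\eqref{eq:admissible} holds because
$\rho_n\ge c_1n^{2-2\chi}/\eps^2\ge1$. For $\chi>1$ the last step follows from the
choice of $c_2$. For $\chi\le1$ it follows from $\eps^2\le c_1$, which holds for large
$C_0$.

If $\chi\ne3/2$, let $\cS=\{n\}$. Then $\rho_n=c_1n(\ell_0/n)^{2\chi-1}\le n$. Take the
largest available $n$ for $\chi<3/2$ and the smallest for $\chi>3/2$. In both cases
$G^2/\eps^2=n^{3-2\chi}/\eps^2\ge cD$.

If $\chi=3/2$, let $\cS$ contain all powers of two in
$[\sqrt{\ell_0\ell_1},c_2\ell_1]$. For large $C_0$,
\[
 c\log(\ell_1/\ell_0)\le G=|\cS|\le\ell_1/\ell_0 .
\]
Here $\ell_0=1/\eps$, so $\rho_n=c_1G\ell_0^2/n\le\ell_0\ell_1/n\le n$. Again
$G^2/\eps^2\ge cD$.

\emph{Degree two.} For $\lambda=2$, take $q=1$ and omit the factor $z_{a'}$ in
eq.~\eqref{eq:atom}. The $n$ choices of $I$ replace the pairs, and the rank is at most
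two. The same argument gives the lower bound without the factor $N^2$. $\square$

\paragraph*{Proof of Corollary \ref{cor:rank}.}
Let $z_1,\dots,z_{2n}$ be the values of $\Psi_2$ on the modes of $I$. Every form
$\sum_{a\le n<j\le2n}\theta_{aj}z_az_j$ has degree at most two and TT rank at most $n$.
Its norm is at most one if all $|\theta_{aj}|\le1/n$. Apply Lemma~\ref{lem:cube} with
$\Delta=n^2$ and $b=1/n$. $\square$

\section{Proof of Theorem \ref{thm:degree}}\label{app:degree}

Theorem~\ref{thm:degree} asserts an exponential dependence on the degree. Both lower
bounds rest on functions of norm one that are very small at most states. Keep the
notation $z_j$ from Appendix~\ref{app:lower}, and let $m$ be as in claim 1. For
$s\in\{-1,1\}^m$ define
\[
 g_s=\gamma\prod_{j=1}^m\Big(1+\frac{s_jz_j}B\Big),\qquad\gamma=(1+B^{-2})^{-m/2}.
\]
Each $g_s$ is non-negative and has norm one, rank one and degree $m$. Its mean over $x$
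is $\gamma$. At any fixed $x$, its average over $s$ is also $\gamma$. The ranges
$m\le L<2m$ have total weight at least $2^{-\chi}m^{1-\chi}\ge3\eps$, so
$3\eps g_s\in\cF_k$ by ($*$).

We use that Gaussians with a common covariance $\Sigma\succ0$, whose means differ by
$v$, have total variation distance at most $\|\Sigma^{-1/2}v\|/\sqrt{2\pi}$.

\emph{Claim 1.} Assume $\sigma>0$. The functions $0$ and $3\eps g_s$ are more than
$2\eps$ apart. For a successful learner, the two runs therefore have total variation
distance at least $1/2$.

Couple the runs by using the same internal randomness, and by coupling each response
optimally as long as the data agree. The probability that the first disagreement occurs
at step $i$ is at most $3\eps\,\E_0[g_s(x^i)]/(\sigma\sqrt{2\pi})$. Here $\E_0$ refers
to the run with $f_k=0$, whose distribution does not depend on $s$. Summing over $i$
and averaging over $s$ gives
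\[
 \frac12\le\frac{3\eps M\gamma}{\sigma\sqrt{2\pi}},
\]
which implies $M\ge\sigma/(3\eps\gamma)$.

\emph{Claim 2, upper bound.} Eq.~\eqref{eq:upper} holds for every $d$. In it,
$\mu\le C\min\{\lambda,\eps^{-1/(\chi-1)}\}$, and $\Gamma$ is bounded by a polynomial
in $1/\eps$ independently of $d$. Taking logarithms gives the bound. In particular,
$\overline M$ is finite.

\emph{Claim 2, lower bound.} The class grows with $\lambda$, so
Corollary~\ref{cor:long} with $\lambda=2$ gives $\log\overline M\ge c\log(1/\eps)$ for
small $\eps$. It thus suffices to prove $\log\overline M\ge cm-C$ for
\[
 m=\min\big\{\lambda,\lfloor(3\cdot2^\chi\eps)^{-1/(\chi-1)}\rfloor\big\}.
\]
A learner can add noise to its own data, so we may take $\sigma=0$. Weak interactions
with distant modes will take the place of the noise.

Put $M=\overline M\ge1$, $n=\lceil400B^2M^2\rceil+2m$, $d=4n$ and $k=1$. By definition
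of $\overline M$, some learner succeeds on this system with $M$ random samples. Let
\[
 u=\sum_{j=1}^n\theta_jz_{n+j},\qquad
 \theta\sim\mathsf N\Big(0,\frac{\tau^2}n\id\Big),\qquad
 \tau=\frac{3^{-\chi}n^{1-\chi}}{10}.
\]
The function $u$ has rank at most two. By Markov's inequality, $\|u\|\le10\tau$ with
probability at least $0.99$. Fix any $s$. On this event ($*$), applied with the ranges
$2n\le L<3n$, shows that both $u$ and $u+3\eps g_s$ lie in $\cF_k$.

Let $\Pi$ be the orthogonal projection onto functions of $x_{k+1},\dots,x_{k+m}$. Then
$\Pi u=0$ and $\Pi g_s=g_s$. The event $\|\Pi\hat f_k\|\le\eps$ has probability at
least $0.74$ when $f_k=u$, and at most $0.26$ when $f_k=u+3\eps g_s$. So the two
distributions of the data, averaged over $\theta$, have total variation distance at
least $0.48$.

Given the states, the responses in the two cases are Gaussian with the common covariance
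$\Sigma=\tau^2ZZ^T/n$, where $Z_{ij}=z_{n+j}(x^i)$. Their means differ by
$v=(3\eps g_s(x^i))_{i\in[M]}$. The entries of $Z$ are independent, with mean zero,
variance one and fourth moment at most $B^2$. Hence
\[
 \E\|ZZ^T/n-\id\|_F^2\le M^2B^2/n\le1/400 ,
\]
and $\Sigma\succeq(\tau^2/2)\id$ with probability at least $0.99$. Since $g_s\ge0$, we
also have $\E\|v\|\le3\eps M\gamma$. It follows that
\[
 0.48\le0.01+3\eps M\gamma/\tau,\qquad\text{so}\qquad Mn^{\chi-1}\ge c/(\eps\gamma).
\]
Finally, $n\le CmM^2$ and $m^{\chi-1}\le1/\eps$. Therefore $M^{2\chi-1}\ge c/\gamma$,
which gives $\log\overline M\ge cm-C$. $\square$

\end{document}
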